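\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\def\T{\top}\def\F{\mathrm{F}}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}\def\bE{\mathbf{E}}
\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}\def\bM{\mathbf{M}}\def\bN{\mathbf{N}}\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}\def\bR{\mathbf{R}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\bTh{\mathbf{\Theta}}\def\bXi{\mathbf{\Xi}}\def\bPi{\mathbf{\Pi}}
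\def\bPsi{\mathbf{\Psi}}\def\bSi{\mathbf{\Sigma}}
\def\hB{\widehat{\mathbf{B}}}\def\hU{\widehat{\mathbf{U}}}\def\hL{\widehat{\mathbf{L}}}
\def\tv{\bm{\theta}}\def\xiv{\bm{\xi}}\def\ev{\mathbf{e}}\def\zv{\mathbf{z}}
\def\wv{\mathbf{w}}\def\qv{\mathbf{q}}\def\dv{\mathbf{d}}\def\ones{\mathbf{1}}
\def\cP{\mathcal{P}}\def\cN{\mathcal{N}}\def\cI{\mathcal{I}}\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cX{\mathcal{X}}
\def\rate{\mathfrak{R}}
\def\tr{\operatorname{tr}}\def\Var{\operatorname{Var}}

\title{Optimal Noise Reduction in\\ Sparse Mixed-Membership Stochastic Block Models\\
with a Growing Number of Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Mixed-Membership Stochastic Block Model (MMSB), a $K\times K$ matrix $\bB$ describes how $K$ overlapping communities interact. Noskov and Panov showed that many pure nodes allow $\bB$ to be estimated at a faster rate. Their theorem needs a dense graph and separated eigenvalues, loses a logarithmic factor, and leaves the optimal dependence on $K$ open. We propose a polynomial-time estimator that needs no eigenvalue gap, loses no logarithm, and works at logarithmic average degree when $K$ is fixed. With a new lower bound, this determines the dependence on $K$. For balanced communities with $m$ pure nodes each and few nearly pure ones, the minimax Frobenius error is of order $\sqrt{\rho K^3/(nm)}$ under an explicit signal condition. Here $n$ is the number of nodes and $\rho$ is the sparsity. When $K\to\infty$, we also find the exact constant in the minimax risk. Finally, we show that the restriction on nearly pure nodes cannot be relaxed for fixed $K\ge3$.
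\end{abstract}

\section{Introduction}

Nodes of a real network often take part in several communities at once. The Mixed-Membership Stochastic Block Model (MMSB; \cite{Airoldi}) is a standard parametric description of this situation. Node $i\in[n]$ carries a probability vector $\tv_i=(\theta_{i1},\dots,\theta_{iK})^\T$, and a symmetric matrix $\bB\in[0,\rho]^{K\times K}$ holds the connection probabilities between communities. Let $\bTh$ be the matrix with rows $\tv_i^\T$. We observe a symmetric adjacency matrix $\bA$ whose entries $\bA_{ij}$, $i\le j$, are independent Bernoulli variables, with
\[
  \EE\bA=\bP=\bTh\bB\bTh^\T,\qquad \bW=\bA-\bP .
\]
A node is \emph{pure} if it lies in one of the sets $\cP_k=\{i\mid \tv_i=\ev_k\}$. Our goal is to estimate $\bB$ under the loss
\[
  \ell(\hB,\bB)=\min_{\bPi}\|\hB-\bPi\bB\bPi^\T\|_\F ,
\]
where $\bPi$ runs over permutation matrices.

\paragraph{Related works}
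Estimators with guarantees in MMSB include the tensor method of \cite{Anandkumar} and the spectral algorithms SPOC \cite{SPOC}, SPACL \cite{Mao} and Mixed-SCORE \cite{JKL}. For fixed $K$, the best of their guarantees for $\bB$ are of order $\sqrt{\rho/n}$ up to logarithms. In the degree-corrected model with at least one pure node per community, Jiang and Fan \cite{JF} give upper and lower bounds for the entries of the connectivity matrix that agree up to factors of $K$ and a logarithm. Local averaging has been used to denoise vertex hunting in \cite{BFH,ppSPA}. In the ordinary stochastic block model, spectral estimators of $\bB$ are asymptotically normal when the degree is $\omega(\sqrt n)$ \cite{TCP}.

The closest work is by Noskov and Panov \cite{NP}. They fix $K$ and assume the following.
\begin{itemize}
\item[(N1)] The singular values of $\bB/\rho$ are bounded away from zero.
\item[(N2)] $\rho>n^{-c}$ for some $c<1/3$.
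\item[(N3)] The moduli of distinct nonzero eigenvalues of $\bP$ differ by a factor at least $1+c_0$, and the largest variance of a degree diverges.
\item[(N4)] $\lambda_K(\bTh^\T\bTh)=\Omega(n)$ and $|\cP_k|=\Omega(n^\alpha)$ for some $\alpha\in(0,1]$.
\item[(N5)] For every constant $C$, only $O(n^{\alpha/2})$ nodes outside $\cP_k$ satisfy $\|\tv_i-\ev_k\|\le C\sqrt{\log n/(n\rho)}$.
\end{itemize}
Their main theorem states that the algorithm SPOC++ achieves
\begin{equation}\label{eq:NP}
  \ell(\hB,\bB)\le C(K,\varepsilon)\sqrt{\rho\log n/n^{1+\alpha}}
\end{equation}
with probability $1-n^{-\varepsilon}$. They also give a lower bound of order $\sqrt{\rho K^3/n^{1+\alpha}}$ for $n^\alpha/K$ pure nodes per community. They pose the optimal dependence on $K$ as an open problem, and they suggest that (N2) could be weakened by a different technique.

\paragraph{Contributions}
We answer both questions. Suppose that each community has at least $m$ pure nodes and at most $s$ nearly pure ones, and that $\lambda_K(\bTh^\T\bTh)\ge\lambda$. Our bounds are non-asymptotic, and their constants do not depend on $K$.
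\begin{enumerate}
\item In the setting of \cite{NP}, we drop (N3), replace (N2) by $n\rho\ge C\log n$, and obtain root mean squared error $O(\sqrt{\rho/n^{1+\alpha}})$. Our tail bound contains \eqref{eq:NP} as a special case (Corollary~\ref{cor:fixed}).
\item Under a signal condition (Condition~\ref{c:signal}) and for $s=O(\sqrt m)$, the minimax rate is $K\sqrt{\rho/(m\lambda)}$. For $\lambda\asymp n/K$ and $m\asymp n^\alpha/K$ this is $\sqrt{\rho K^4/n^{1+\alpha}}$, which is $\sqrt K$ times the lower bound of \cite{NP}.
\item If $K$ and the signal strength diverge, $s=o(\sqrt m)$ and $\rho\le1/2$, then the minimax mean squared error equals
\[
  (1+o(1))\,\rho(1-\rho)K^2\Big(\frac{2}{m\lambda}-\frac1{\lambda^2}\Big),
\]
and our estimator attains it (Corollary~\ref{cor:minimax}).
\item For fixed $K\ge3$, the rate $\sqrt{\rho/(m\lambda)}$ is unattainable once $s/\sqrt m\to\infty$. So the bound $O(n^{\alpha/2})$ in (N5) is sharp (Theorem~\ref{th:near}).
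\end{enumerate}

Several of our tools come from earlier work. Node splitting is classical in community detection \cite{McSherry,Anandkumar,LeiZhu}. Our vertex hunting adapts the robust loner test of \cite{AGKM}, the final formula is a Nystr\"om approximation \cite{WS}, and one lemma uses the leave-one-out method of \cite{AFWZ}. The lower bounds use Efroimovich's entropic form of the van Trees inequality \cite{Efr,Aras} and moment matching. The form of Theorem~\ref{th:near} follows the Gaussian one-sided contamination rate of Carpentier, Delattre, Roquain and Verzelen \cite{CDRV}.

Section~\ref{s:algo} describes the estimator. Section~\ref{s:guar} states the guarantees and derives the main theorem, and Section~\ref{s:disc} lists what remains open. The remaining proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry.

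\section{Beyond eigenvector debiasing for parameter estimation in MMSB}\label{s:algo}

\subsection{Embedding via node splitting}

SPOC++ averages rows of the eigenvector matrix of $\bA$. Averaging does not reduce their bias, so \cite{NP} correct it with a second-order expansion of each eigenvector. This expansion is where (N2) and (N3) enter. We avoid the bias by giving three blocks of $\bA$ separate roles.

Put each node independently into a pilot set $T$ with probability $\delta$, and let $S=[n]\setminus T$. Let $\hU$ consist of orthonormal eigenvectors of $\bA_{TT}$ for its $K$ eigenvalues of largest modulus, and set
\[
  \bZ=\bA_{ST}\hU .
\]
The rows of $\bZ$, written as column vectors, are
\begin{equation}\label{eq:embed}
  \zv_i=\bM\tv_i+\xiv_i\quad(i\in S),\qquad
  \bM=\bG\bB,\quad \bG=\hU^\T\bTh_T,\quad \xiv_i=\hU^\T\bW_{Ti}.
\end{equation}
Given $T$ and $\bA_{TT}$, the vectors $\xiv_i$ are independent and centered. The block $\bA_{SS}$ is kept for the last step.

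\subsection{Selection of pure nodes}

The points $\zv_i$ lie near a simplex whose vertices are the columns of $\bM$. This simplex can be badly conditioned when $K$ grows, so we compare points in a norm built from the points themselves. Given a noise level $t_n$ and a radius $r$, define the pseudometric
\[
  d(i,j)=\min_{\wv\in\RR^{S}}\Big\{\frac{50}{r}\|\wv\|_1+\frac1{t_n}\|\zv_i-\zv_j-\bZ^\T\wv\|\Big\},\qquad i,j\in S.
\]

\begin{algo}[Selection procedure]\label{a:select}
Input: $\bZ$, $\rho$, $r$, $\delta$, $t_n$.
\begin{enumerate}
\item Call $i\in S$ \emph{exposed} if the Euclidean distance from $\zv_i$ to $\operatorname{conv}\{\zv_j\mid d(i,j)>14\}$ exceeds $2t_n$.
\item Greedily choose a maximal family $j_1,j_2,\dots$ of exposed nodes with pairwise $d$-distances greater than $28$. Put $\widehat\cP_k=\{i\in S\mid d(i,j_k)\le16\}$.
\item Let $b=\sqrt{\rho K/\delta}$. Return the sets
\[
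 \cI_k=\{i\in\widehat\cP_k\mid \|\zv_i-\zv_j\|\le 2b\text{ for more than half of the }j\in\widehat\cP_k\}.
\]
\end{enumerate}
\end{algo}

The first two steps work at the scale $t_n\asymp\sqrt{\rho(K+\log n)}$ of the largest noise vector. The third works at the scale of a typical noise vector. This removes the logarithm from the bias caused by nearly pure nodes.

\subsection{Resulting algorithm}

\begin{algo}[Estimator of $\bB$]\label{a:main}
Input: $\bA$, $K$, $\rho$, $r$, $\delta$, $t_n$.
\begin{enumerate}
\item Draw $T$, compute $\bZ$, and run Algorithm~\ref{a:select}.
\item Let $\bR\in\RR^{S\times K}$ have columns $\ones_{\cI_k}/|\cI_k|$, and compute
\begin{equation}\label{eq:est}
 \widetilde\bB=\bR^\T\bA_{SS}\bZ\,(\bZ^\T\bA_{SS}\bZ)^{-1}\bZ^\T\bA_{SS}\bR .
\end{equation}
\item Return $\hB$, obtained by clipping the entries of $\widetilde\bB$ to $[0,\rho]$.
\end{enumerate}
If a step is undefined, or the number of selected sets is not $K$, return the zero matrix.
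\end{algo}

The cost is one eigendecomposition, $O(n^2)$ second-order cone programs and elementary matrix operations.

\section{Provable guarantees}\label{s:guar}

\subsection{Sketch of the proof}

\textbf{Step 1. Embedding.} The pilot eigenvectors are delocalized. Hence all $\xiv_i$ are small, and the column space of $\bZ$ is close to that of $\bTh_S$.

\textbf{Step 2. Selection.} Each $\cI_k$ contains most pure nodes of community $k$. Its other members are few and close to the vertex.

\textbf{Step 3. An exact decomposition.} The matrix $\bP_{SS}$ has rank $K$. With $\bP_{SS}$ in place of $\bA_{SS}$, formula \eqref{eq:est} therefore returns $\bR^\T\bP_{SS}\bR$ for every $\bZ$ for which it is defined. The remaining error is a linear form in the fresh noise $\bW_{SS}$ plus a quadratic remainder.

\subsection{Main result}

Fix integers $K\ge2$, $1\le m\le\lambda\le n/K$ and $0\le s\le m/4$, and reals $\rho,\sigma\in(0,1]$ and $r\in(0,1/5]$. All of them may depend on $n$.

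\begin{condition}\label{c:B}
The entries of $\bB$ lie in $[0,\rho]$, and $\sigma_{\min}(\bB)\ge\rho\sigma$.
\end{condition}

\begin{condition}\label{c:Theta}
$\lambda_K(\bTh^\T\bTh)\ge\lambda$, and $|\cP_k|\ge m$ for all $k$.
\end{condition}

The range $m\le\lambda\le n/K$ is no restriction, because $\bTh^\T\bTh\succeq m\bI$ and $\tr\bTh^\T\bTh\le n$. We assume no separate bound on the condition numbers of $\bB$ or $\bTh$.

\begin{condition}\label{c:near}
Each set $\cN_k=\{i\mid 1-r\le\theta_{ik}<1\}$ of nearly pure nodes has at most $s$ elements.
\end{condition}

Let $\cM$ be the class of pairs $(\bTh,\bB)$ that satisfy Conditions~\ref{c:B}--\ref{c:near}. The last condition relates the parameters of this class to a signal strength $L$.

\begin{condition}\label{c:signal}
$m\ge L\log n$, and
\[
 \rho\sigma^2\lambda\ge L\Big(\frac n\lambda+\frac{K+\log n}{r^2}+\frac{K^2}{m}+\frac{K^2s^2}{m^2}\Big).
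\]
\end{condition}

For $\lambda\asymp n/K$, constant $r$, $m\ge K$ and $s\le\sqrt m$, the second inequality reads $n\rho\sigma^2\gtrsim K^2+K\log n$. These two terms have the orders of the Kesten--Stigum and exact recovery thresholds of the symmetric block model. The term $K^2/m$ costs little. By Theorem~\ref{th:lower} below, $\bB/\rho$ cannot be estimated consistently unless $K^2/m=o(\rho\lambda)$.

Put
\[
 \rho_*=\min\{\rho,1/2\},\qquad v=\rho_*(1-\rho_*),\qquad
 \rate^2=vK^2\Big(\frac2{m\lambda}-\frac1{\lambda^2}\Big).
\]
Then $\Var\bA_{ij}\le v$ and $\rho K^2/(4m\lambda)\le\rate^2\le2\rho K^2/(m\lambda)$.

\begin{theorem}\label{th:main}
For each $\varepsilon\ge4$ there are constants $C_0,C_1,C_2$, depending only on $\varepsilon$, with the following property. Let $\delta\in(0,1/10]$, let Condition~\ref{c:signal} hold with $L\ge C_1/\delta^2$, and run Algorithm~\ref{a:main} with $t_n=C_0\sqrt{\rho(K+\log n)}$. Then, for every model in $\cM$ and every $0\le x\le\varepsilon\log n$,
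\begin{equation}\label{eq:tail}
 \PP\bigg(\ell(\hB,\bB)>C_2\sqrt{\frac{\rho(K^2+x)}{\lambda}}\Big(\frac1{\sqrt m}+\frac{s}{\delta m}\Big)\bigg)\le4e^{-x}.
\end{equation}
Moreover,
\begin{equation}\label{eq:risk}
 \big(\EE\,\ell^2(\hB,\bB)\big)^{1/2}\le\rate\Big[1+C_2\Big(\delta+\frac1{\delta\sqrt L}+\frac1K+\frac{s}{\delta\sqrt m}\Big)\Big].
\end{equation}
\end{theorem}

The choice $\delta=1/10$ gives the optimal rate. Smaller values are needed only for the exact constant.

\begin{corollary}\label{cor:fixed}
Fix $K$ and $\varepsilon\ge4$, and assume (N1), (N4) and (N5). There is a constant $C$ such that, if $n\rho\ge C\log n$ and $n$ is large, Algorithm~\ref{a:main} with suitable inputs satisfies
\[
 \EE\,\ell^2(\hB,\bB)\le\frac{C\rho}{n^{1+\alpha}},\qquad
 \PP\Big(\ell^2(\hB,\bB)>\frac{C\rho(1+x)}{n^{1+\alpha}}\Big)\le4e^{-x}\quad(0\le x\le\varepsilon\log n).
\]
\end{corollary}

\begin{proof}
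Take $\delta=1/10$, $L=100C_1$, constant $\sigma$, $\lambda=\lfloor cn\rfloor$ and $m=\lfloor cn^\alpha\rfloor$. Let $r=C'\sqrt{\log n/(n\rho)}$, with $C'$ so large that $L(K+\log n)/r^2\le\rho\sigma^2\lambda/2$. Then $r\le1/5$ if $C$ is large. Since $\|\tv_i-\ev_k\|\le\sqrt2(1-\theta_{ik})$, assumption (N5) gives Condition~\ref{c:near} with $s=O(\sqrt m)$. The other terms on the right side of Condition~\ref{c:signal} are bounded, so Theorem~\ref{th:main} applies for large $n$.
\end{proof}

In this corollary, the input $\rho$ may be any upper bound of the right order on the entries of $\bB$. The tail bound \eqref{eq:tail} also does not require knowledge of $K$. Indeed, $\sigma_K(\bP)\ge\rho\sigma\lambda\ge\sqrt{Ln\rho}$, while $\|\bW\|\le C\sqrt{n\rho}$ with probability $1-n^{-\varepsilon}$ by (T1) of Appendix~\ref{s:tools}. On this event and for large $L$, exactly $K$ eigenvalues of $\bA$ exceed $C\sqrt{n\rho}$ in modulus.

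\subsection{Proof of Theorem~\ref{th:main}}

Here and in Appendix~\ref{s:upper}, constants $C$ depend only on $\varepsilon$. Put $\eta=1/(\delta\sqrt L)$. By choosing $C_1$ last, we may assume that $\eta$ is smaller, and $n\ge L\log2$ larger, than any given constant. Condition~\ref{c:signal} gives
\begin{equation}\label{eq:snr}
 \sqrt{\frac\rho\lambda}\,\max\Big\{\sqrt{\frac n\lambda},\frac{\sqrt{K+\log n}}r,\frac K{\sqrt m},\frac{Ks}m\Big\}\le\eta\delta\rho\sigma,
 \qquad \log n\le\eta^2\delta^2\min\{\rho\sigma^2\lambda,m\}.
\end{equation}
Let $\cF$ be the $\sigma$-field generated by $T$, $\bA_{TT}$ and $\bA_{ST}$. Define
\[
 \bV=\bZ(\bTh_S^\T\bZ)^{-1},\qquad \bH=\bTh_S^\T\bR .
\]
The $k$-th column of $\bH$ is the mean membership vector over $\cI_k$. The next statement is proved in Appendix~\ref{s:upper}.

\begin{proposition}\label{p:stage}
There is an event $\cE_0\in\cF$ of probability at least $1-n^{-\varepsilon}/2$ on which Algorithm~\ref{a:select} returns $K$ disjoint sets and, after renumbering them:
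\begin{itemize}
\item[(i)] $\lambda_K(\bTh_S^\T\bTh_S)\ge(1-2\delta)\lambda$, and $|\cI_k|\ge(1-4\delta)m$ for all $k$;
\item[(ii)] $\bV$ is well defined, $\|\bV-\bTh_S(\bTh_S^\T\bTh_S)^{-1}\|\le C\eta/\sqrt\lambda$ and $\|\bV\|_{2,\infty}\le C/\lambda$;
\item[(iii)] $\|\bH\|\le2$.
\end{itemize}
Let $\beta=\|\bB(\bH-\bI)\|_\F$ on $\cE_0$, and $\beta=0$ elsewhere. Then, for $0\le x\le\varepsilon\log n$,
\begin{equation}\label{eq:beta}
 \EE\beta^2\le\frac{C\rho K^2s^2}{\delta^2m^2\lambda},\qquad
 \PP\Big(\beta>\frac{Cs}{\delta m}\sqrt{\frac{\rho(K^2+x)}\lambda}\Big)\le e^{-x}.
\end{equation}
\end{proposition}

\paragraph{Decomposition.}
Work on $\cE_0$. For the rest of this proof, $\bA,\bP,\bW$ denote the $S\times S$ blocks. Formula \eqref{eq:est} does not change if $\bZ$ is replaced by $\bV$. Put $\bD=\bR-\bV\bH$. Since $\bTh_S^\T\bV=\bI$, we have $\bTh_S^\T\bD=0$, hence $\bP\bD=0$, and also $\bV^\T\bP\bV=\bB$. Substituting $\bR=\bV\bH+\bD$ into \eqref{eq:est} gives, whenever the inverse exists,
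\begin{equation}\label{eq:dec}
 \widetilde\bB=\bH^\T\bB\bH+\bE_1+\bE_2,
\end{equation}
where
\begin{align*}
 \bE_1&=\bR^\T\bW\bR-\bD^\T\bW\bD=\bR^\T\bW\bV\bH+\bH^\T\bV^\T\bW\bD,\\
 \bE_2&=\bD^\T\bW\bV(\bB+\bV^\T\bW\bV)^{-1}\bV^\T\bW\bD .
\end{align*}
The identity $\bH^\T\bB\bH-\bB=(\bH-\bI)^\T\bB\bH+\bB(\bH-\bI)$ and (iii) show that $\|\bH^\T\bB\bH-\bB\|_\F\le3\beta$.

\paragraph{Tail bound.}
Let $\zeta=\|\bR^\T\bW\bV\|_\F+\|\bV^\T\bW\bV\|_\F$. By (iii), $\|\bD^\T\bW\bV\|_\F\le2\zeta$ and $\|\bE_1\|_\F\le6\zeta$. By (i) and (ii),
\[
 \|\bR\|\le C/\sqrt m,\quad\|\bR\|_{2,\infty}\le C/m,\quad\|\bV\|\le C/\sqrt\lambda,\quad\|\bV\|_{2,\infty}\le C/\lambda .
\]
Given $\cF$, these matrices are fixed and the block $\bW$ keeps its distribution. Apply Lemma~\ref{l:conc} conditionally, using $m\le\lambda$ and $\log n\le\rho\lambda$. On $\cE_0$ and for $x\le(\varepsilon+1)\log n$, this gives
\begin{equation}\label{eq:zeta}
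 \EE[\zeta^2\mid\cF]\le C\rate^2,\qquad
 \PP\Big(\zeta>C\sqrt{\frac{\rho(K^2+x)}{m\lambda}}\;\Big|\;\cF\Big)\le2e^{-x}.
\end{equation}
Take $x=(\varepsilon+1)\log n$ and use \eqref{eq:snr}. We get an event $\cE\subset\cE_0$ of probability at least $1-n^{-\varepsilon}$ on which $\zeta\le C\eta\rho\sigma\le\rho\sigma/2$. On $\cE$ the inverse in $\bE_2$ exists and has norm at most $2/(\rho\sigma)$. Therefore $\|\bE_2\|_\F\le8\zeta^2/(\rho\sigma)\le C\eta\zeta$. Clipping does not increase the error, so on $\cE$
\begin{equation}\label{eq:onE}
 \ell(\hB,\bB)\le\|\bE_1\|_\F+C\eta\zeta+3\beta .
\end{equation}
Now \eqref{eq:tail} follows from \eqref{eq:beta}, \eqref{eq:zeta} and $n^{-\varepsilon}\le e^{-x}$.

\paragraph{Risk bound.}
Let $\bQ=\bTh_S(\bTh_S^\T\bTh_S)^{-1}\bH$. This is the orthogonal projection of $\bR$ onto the column space of $\bTh_S$. Put $\bD_0=\bR-\bQ$ and $\bQ_1=\bV\bH-\bQ$. The columns of $\bH$ are probability vectors, so $\|\bH\|_\F^2\le K$. With $\kappa=1/(1-4\delta)$, items (i) and (ii) give
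\[
 \|\bQ\|_\F^2\le\kappa K/\lambda,\qquad\|\bD_0\|_\F^2\le\|\bR\|_\F^2\le\kappa K/m,\qquad\|\bQ_1\|_\F\le C\eta\sqrt{K/\lambda}.
\]
Since $\bD=\bD_0-\bQ_1$,
\[
 \bE_1=\bE_0+\bD_0^\T\bW\bQ_1+\bQ_1^\T\bW\bD_0-\bQ_1^\T\bW\bQ_1,\qquad\bE_0=\bR^\T\bW\bR-\bD_0^\T\bW\bD_0 .
\]
By Lemma~\ref{l:conc}, the three terms containing $\bQ_1$ have conditional $L^2$ norm at most $C\eta\rate$.

Let $\qv_k$ and $\dv_k$ be the columns of $\bQ$ and $\bD_0$. Then $(\bE_0)_{kl}=\langle\bW,\bN_{kl}\rangle$, where $\bN_{kl}=\qv_k\qv_l^\T+\dv_k\qv_l^\T+\qv_k\dv_l^\T$. Every $\dv_k$ is orthogonal to every $\qv_l$, so
\begin{align*}
 \sum_{k,l}\|\bN_{kl}\|_\F^2&=2\|\bQ\|_\F^2\|\bR\|_\F^2-\|\bQ\|_\F^4\le\kappa^2K^2\Big(\frac2{m\lambda}-\frac1{\lambda^2}\Big),\\
 \sum_{k,l}\langle\bN_{kl},\bN_{kl}^\T\rangle&=\tr\big[\bQ^\T\bQ(\bQ^\T\bQ+2\bD_0^\T\bD_0)\big]\le2\|\bR\|^2\|\bQ\|_\F^2\le\frac{CK}{m\lambda}.
\end{align*}
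The first line uses that $y\mapsto2y\kappa K/m-y^2$ increases on $[0,\kappa K/m]$. The variance bound \eqref{eq:var} now yields $\EE[\|\bE_0\|_\F^2\mid\cF]\le(\kappa^2+C/K)\rate^2$ on $\cE_0$.

Outside $\cE$ the loss is at most $K\rho$. This contributes at most $K\rho n^{-2}\le2\rate/K$ to its $L^2$ norm. Minkowski's inequality in \eqref{eq:onE}, together with the moment bounds in \eqref{eq:beta} and \eqref{eq:zeta}, proves \eqref{eq:risk}. \qed

\subsection{Lower bounds}

The infima below are over all estimators, including randomized ones.

\begin{theorem}\label{th:lower}
Let $\sigma\le1/8$ and $\lambda\le n/(8K)$. There are absolute constants $c,C>0$ such that, for every $t\in(0,1/8]$,
\begin{equation}\label{eq:lower}
 \inf_{\hB}\sup_{\cM}\EE\,\ell^2(\hB,\bB)\ge K^{-4/(K-1)}\Big[\frac{1+C(t+1/K+1/\lambda)}{\rate^2}+\frac C{t^2\rho^2}\Big]^{-1}.
\end{equation}
Moreover, $\inf_{\hB}\sup_{\cM}\PP\big(\ell(\hB,\bB)\ge c\min\{\rate,\rho\}\big)\ge c$.
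\end{theorem}

The proof is in Appendix~\ref{s:lower}. Together, the two theorems determine the minimax risk.

\begin{corollary}\label{cor:minimax}
Let $\sigma\le1/8$ and $\lambda\le n/(8K)$, and let Condition~\ref{c:signal} hold with $L$ at least a large absolute constant. If $s=O(\sqrt m)$, then
\[
 \inf_{\hB}\sup_{\cM}\EE\,\ell^2(\hB,\bB)\asymp\frac{\rho K^2}{m\lambda}.
\]
If $K\to\infty$, $L\to\infty$ and $s=o(\sqrt m)$, then the left side equals $(1+o(1))\rate^2$. Algorithm~\ref{a:main} attains both.
\end{corollary}

\begin{proof}
Condition~\ref{c:signal} gives $\rate^2\le2\rho^2/L$ and $\lambda\ge L\log2$. For the first claim, take $\delta=1/10$ in \eqref{eq:risk} and $t=1/8$ in \eqref{eq:lower}. For the second, take $\delta=(L^{-1/2}+s/\sqrt m)^{1/2}$ and $t=L^{-1/4}$.
\end{proof}

Polynomially many communities are allowed. One example is $K\asymp n^{0.4}$, $\lambda\asymp n^{0.6}$ and $m\asymp n^{0.3}$, with constant $\rho,\sigma,r$. Our last result explains the restriction on $s$. It is proved in Appendix~\ref{s:near}.

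\begin{theorem}\label{th:near}
Let $K\ge3$, $s\ge1$, $\sigma\le1/8$, $\lambda\le n/(8K)$ and $\rho\lambda\ge\log n$. For an absolute constant $c>0$,
\[
 \inf_{\hB}\sup_{\cM}\PP\bigg(\ell(\hB,\bB)\ge c\sqrt{\frac\rho\lambda}\cdot\frac{s/m}{\log^{3/2}(2+s^2/m)}\bigg)\ge\frac14 .
\]
\end{theorem}

Thus, for fixed $K\ge3$ and parameters as in the first sentence of Corollary~\ref{cor:minimax}, the rate $\sqrt{\rho/(m\lambda)}$ is attainable if and only if $s=O(\sqrt m)$.

\section{Discussion}\label{s:disc}

Averaging over pure nodes reaches the minimax rate for $\bB$ in sparse graphs, without eigenvalue gaps, and with many communities. As $K$ grows, it also reaches the minimax constant. Our results leave three cases open. First, the exact constant for fixed $K$ is not determined. Second, for $s\gg\sqrt m$, the bounds of Theorems~\ref{th:main} and~\ref{th:near} differ by a factor $K\log^{3/2}(2+s^2/m)$. Third, the upper bound does not cover $m=o(\log n)$ or signals weaker than Condition~\ref{c:signal}.

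\begin{thebibliography}{99}
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem{Airoldi} E. Airoldi, D. Blei, S. Fienberg, E. Xing. Mixed membership stochastic blockmodels. \emph{JMLR} 9, 2008.
\bibitem{Anandkumar} A. Anandkumar, R. Ge, D. Hsu, S. Kakade. A tensor approach to learning mixed membership community models. \emph{JMLR} 15, 2014.
\bibitem{Aras} E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC}, 2012.
\bibitem{BFH} S. Bhattacharya, J. Fan, J. Hou. Inferences on mixing probabilities and ranking in mixed-membership models. arXiv:2308.14988.
\bibitem{Carlen} E. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 101, 1991.
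\bibitem{CDRV} A. Carpentier, S. Delattre, E. Roquain, N. Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 2021.
\bibitem{Efr} S. Efroimovich. Information contained in a sequence of observations. \emph{Probl. Inf. Transm.} 15, 1980.
\bibitem{JF} S. Jiang, J. Fan. Optimal estimation of parameters in degree corrected mixed membership models. arXiv:2410.07621.
\bibitem{JKL} J. Jin, Z. T. Ke, S. Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
\bibitem{ppSPA} J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, J. Wang. Improved algorithm and bounds for successive projection. arXiv:2403.11013.
\bibitem{KR} T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 2005.
\bibitem{LR} J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.
\bibitem{LeiZhu} J. Lei, L. Zhu. A generic sample splitting approach for refined community recovery in stochastic block models. arXiv:1411.1469.
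\bibitem{Mao} X. Mao, P. Sarkar, D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. \emph{JASA} 116, 2021.
\bibitem{McSherry} F. McSherry. Spectral partitioning of random graphs. \emph{FOCS}, 2001.
\bibitem{NP} F. Noskov, M. Panov. Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.
\bibitem{SPOC} M. Panov, K. Slavnov, R. Ushakov. Consistent estimation of mixed memberships with successive projections. \emph{Complex Networks and Their Applications VI}, 2018.
\bibitem{TCP} M. Tang, J. Cape, C. Priebe. Asymptotically efficient estimators for stochastic blockmodels: the naive MLE, the rank-constrained MLE, and the spectral estimator. \emph{Bernoulli} 28, 2022.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{WS} C. Williams, M. Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{NIPS}, 2000.
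\end{thebibliography}

\appendix

\section{Proofs for Theorem~\ref{th:main}}\label{s:upper}

This section proves Proposition~\ref{p:stage}. ``With high probability'' means with probability at least $1-Cn^{-\varepsilon-1}$. The facts (T1)--(T5) are stated in Appendix~\ref{s:tools}.

\subsection{The random split}

Apply (T2) to the matrices $\tv_i\tv_i^\T$ and, in dimension one, to the indicators of pure nodes. By \eqref{eq:snr}, $\delta^2\lambda\ge\delta^2m\ge\eta^{-2}\log n$. So, with high probability,
\begin{equation}\label{eq:split}
 \lambda_K(\bTh_T^\T\bTh_T)\ge\frac{\delta\lambda}2,\quad
 \lambda_K(\bTh_S^\T\bTh_S)\ge(1-2\delta)\lambda,\quad
 m_k:=|\cP_k\cap S|\ge(1-2\delta)m\ \text{ for all }k.
\end{equation}
We condition on such a split. By (T1) and \eqref{eq:snr}, with high probability
\begin{equation}\label{eq:W}
 \|\bW\|\le C\sqrt{n\rho}\le C\eta\delta\rho\sigma\lambda .
\end{equation}

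\subsection{Pilot eigenvectors}

\begin{lemma}\label{l:pilot}
With high probability, $\sigma_{\min}(\bG)\ge\sqrt{\delta\lambda}/2$ and $\|\hU\|_{2,\infty}\le C/\sqrt{\delta\lambda}$.
\end{lemma}

\begin{proof}
In this proof $\bA,\bP,\bW$ denote the $T\times T$ blocks. Let the columns of $\bU$ be an orthonormal basis of the column space of $\bTh_T$. By \eqref{eq:split} and \eqref{eq:W},
\[
 \sigma_K(\bP)\ge g:=\rho\sigma\delta\lambda/2,\qquad\|\bW\|\le C\eta g\le g/4,\qquad
 \|\bU\|_{2,\infty}^2=\max_{i\in T}\tv_i^\T(\bTh_T^\T\bTh_T)^{-1}\tv_i\le\frac2{\delta\lambda}.
\]
Write $\bA\hU=\hU\hL$. Weyl's inequality gives $\sigma_{\min}(\hL)\ge3g/4$. Consider the identity
\[
 \hU=\bP\hU\hL^{-1}+\bW\hU\hL^{-1}.
\]
The second term has norm at most $1/3$. Hence the first has norm at most $4/3$, and its columns lie in the span of $\bU$. It follows that $\sigma_{\min}(\hU^\T\bU)\ge\sqrt{8/9}$, which with \eqref{eq:split} proves the first claim. Put $\wv_i=\bW\ev_i$, $u=\|\hU\|_{2,\infty}$ and $a=\max_i\|\wv_i^\T\hU\|/g$. The same identity gives
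\begin{equation}\label{eq:u}
 u\le2\|\bU\|_{2,\infty}+2a .
\end{equation}

Let $\bW^{(i)}$ be $\bW$ with its $i$-th row and column set to zero, so that $\|\bW^{(i)}\|\le\|\bW\|$. Let $\hU^{(i)}$ consist of the $K$ leading eigenvectors of $\bP+\bW^{(i)}$. The other eigenvalues of this matrix have modulus at most $g/4$. Put
\[
 \gamma_i=\|\hU\hU^\T-\hU^{(i)}\hU^{(i)\T}\|=\|(\bI-\hU^{(i)}\hU^{(i)\T})\hU\| .
\]
Since $\bW-\bW^{(i)}=\ev_i\wv_i^\T+(\wv_i-\bW_{ii}\ev_i)\ev_i^\T$, fact (T4) gives
\[
 \gamma_i\le2\|(\bW-\bW^{(i)})\hU\|/g\le2a+C\eta u .
\]
Also $\|\hU^{(i)}\|_{2,\infty}\le u+\gamma_i$ and $\|\wv_i^\T\hU\|\le\|\wv_i^\T\hU^{(i)}\|+\|\bW\|\gamma_i$.

Given the split, $\wv_i$ is independent of $\hU^{(i)}$. By Lemma~\ref{l:conc} with $\bX=\ev_i$, a union bound and \eqref{eq:snr}, with high probability all $i\in T$ satisfy
\[
 \|\wv_i^\T\hU^{(i)}\|\le C\sqrt{\rho(K+\log n)}+C\|\hU^{(i)}\|_{2,\infty}\log n\le C\eta g\big(\lambda^{-1/2}+\|\hU^{(i)}\|_{2,\infty}\big).
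\]
These bounds combine to $a\le C\eta(\lambda^{-1/2}+u+a)$. For small $\eta$, this and \eqref{eq:u} give $u\le C/\sqrt{\delta\lambda}$.
\end{proof}

\subsection{The embedding}

\begin{lemma}\label{l:embed}
For a suitable $C_0$, with high probability item (ii) of Proposition~\ref{p:stage} holds and
\begin{equation}\label{eq:noise}
 \max_{i\in S}\|\xiv_i\|\le t_n,\qquad\sigma_{\min}(\bM)\ge\rho\sigma\sqrt{\delta\lambda}/2\ge50t_n/r .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:conc} conditionally on $\bA_{TT}$, and use Lemma~\ref{l:pilot}. With high probability,
\[
 \max_i\|\xiv_i\|\le C\sqrt{\rho(K+\log n)}+C\log n/\sqrt{\delta\lambda}\le C_0\sqrt{\rho(K+\log n)},
\]
because $\log n\le\rho\delta\lambda$. This fixes $C_0$. The rest of \eqref{eq:noise} follows from $\bM=\bG\bB$, Lemma~\ref{l:pilot} and \eqref{eq:snr}.

Let $\bXi=\bW_{ST}\hU$ and $\widetilde\bTh=\bZ\bM^{-\T}=\bTh_S+\bXi\bM^{-\T}$. By \eqref{eq:W} and \eqref{eq:noise}, $\|\bXi\bM^{-\T}\|\le C\eta\sqrt\lambda$ and $\|\widetilde\bTh\|_{2,\infty}\le2$. Write $\bTh_S=\bU_S\bSi$, where $\bSi=(\bTh_S^\T\bTh_S)^{1/2}$ and $\bU_S$ has orthonormal columns. Then $\widetilde\bTh=(\bU_S+\bF)\bSi$ with $\|\bF\|\le C\eta$. So $\bTh_S^\T\widetilde\bTh=\bSi(\bI+\bU_S^\T\bF)\bSi$ has an inverse of norm at most $C/\lambda$. Hence $\bV=\widetilde\bTh(\bTh_S^\T\widetilde\bTh)^{-1}$ is well defined and $\|\bV\|_{2,\infty}\le C/\lambda$. Finally,
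\[
 \bV-\bU_S\bSi^{-1}=(\bI-\bU_S\bU_S^\T)\bF(\bI+\bU_S^\T\bF)^{-1}\bSi^{-1}
\]
has norm at most $C\eta/\sqrt\lambda$.
\end{proof}

\subsection{Approximation of the pure sets}

\begin{lemma}\label{l:hunt}
Suppose that \eqref{eq:noise} holds and $S$ meets every $\cP_k$. Then step 2 of Algorithm~\ref{a:select} produces exactly $K$ sets, and after renumbering $\cP_k\cap S\subset\widehat\cP_k\subset\cP_k\cup\cN_k$.
\end{lemma}

\begin{proof}
Put $u=r/50\le1/250$ and fix $p_k\in\cP_k\cap S$. By \eqref{eq:noise}, $\|\bM^{-1}\|\le u/t_n$ and $\|\bM^{-1}\xiv_i\|\le u$. We claim that
\begin{align}
 d(i,j)&\le3(1-\theta_{jk})/u+2&&\text{for }i\in\cP_k\cap S,\ j\in S,\label{eq:d1}\\
 \|\tv_i-\tv_j\|_\infty&\le u\big(\tfrac32d(i,j)+2\big)&&\text{for }i,j\in S.\label{eq:d2}
\end{align}
For \eqref{eq:d1}, let $\wv$ put weight $\theta_{il}-\theta_{jl}$ on $p_l$. Then $\|\wv\|_1=2(1-\theta_{jk})$. The vector $\zv_i-\zv_j-\bZ^\T\wv$ involves only noise and has norm at most $(\|\wv\|_1+2)t_n$. This gives \eqref{eq:d1}. For \eqref{eq:d2}, note that $\|\bM^{-1}\zv_l\|_\infty\le3/2$ for all $l$. Hence, for every $\wv$,
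\[
 \|\bM^{-1}(\zv_i-\zv_j)\|_\infty\le\tfrac32\|\wv\|_1+\frac u{t_n}\|\zv_i-\zv_j-\bZ^\T\wv\| .
\]
At the minimizer defining $d(i,j)$, the right side is at most $\frac32u\,d(i,j)$. Removing the two noise vectors adds at most $2u$.

\emph{Every pure node is exposed.} Let $i\in\cP_k\cap S$ and $d(i,j)>14$. By \eqref{eq:d1}, $1-\theta_{jk}>4u$, so $\ev_k^\T\bM^{-1}(\zv_i-\zv_j)>2u$. The same inequality holds for any convex combination $\zv$ of such points $\zv_j$. Therefore $\|\zv_i-\zv\|>2t_n$.

\emph{Every exposed node is within distance $14$ of some $p_k$.} Otherwise $\sum_k\theta_{ik}\zv_{p_k}$ belongs to the convex hull in step 1, and this point is within $2t_n$ of $\zv_i$.

By \eqref{eq:d2}, $d(p_k,p_l)>56$ for $k\ne l$. The family in step 2 has at most one member in the ball of radius $14$ around $p_k$. It has at least one, since otherwise $p_k$ could be added to it. Call this member $j_k$. By \eqref{eq:d1}, every node of $\cP_k\cap S$ is within distance $2$ of $p_k$, so it lies in $\widehat\cP_k$. Conversely, if $i\in\widehat\cP_k$, then $d(i,p_k)\le30$, and \eqref{eq:d2} gives $1-\theta_{ik}\le47u\le r$.
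\end{proof}

The sets $\cP_k\cup\cN_k$ are disjoint because $r<1/2$. So the sets $\cI_k$ are disjoint too.

\subsection{Trimming and proof of Proposition~\ref{p:stage}}

Call a node $i\in\cP_k\cap S$ \emph{good} if $\|\xiv_i\|\le b$. Given $\bA_{TT}$, the $\xiv_i$ are independent and $\EE\|\xiv_i\|^2\le\rho K=\delta b^2$. Markov's and Hoeffding's inequalities and \eqref{eq:snr} show that, with high probability, each community $k$ has at least $(1-2\delta)m_k\ge0.8m_k$ good nodes. By Lemma~\ref{l:hunt}, $|\widehat\cP_k|\le m_k+m/4<1.6m_k$. So the good nodes form a strict majority of $\widehat\cP_k$.

It follows that all good nodes belong to $\cI_k$. Thus $|\cI_k|\ge(1-2\delta)^2m$, which proves (i). It also follows that, for each $i\in\cI_k$, the point $\zv_i$ is within $2b$ of a good point, so $\|\zv_i-\bM\ev_k\|\le3b$. By Lemma~\ref{l:pilot},
\[
 \|\bB(\tv_i-\ev_k)\|\le\frac{\|\bM(\tv_i-\ev_k)\|}{\sigma_{\min}(\bG)}\le\frac{2(3b+\|\xiv_i\|)}{\sqrt{\delta\lambda}},\qquad i\in\cI_k .
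\]
Only the nodes of $\cI_k\cap\cN_k$, at most $s$ in number, contribute to the $k$-th column of $\bB(\bH-\bI)$. Let $\bXi_\cN$ consist of the rows of $\bXi$ indexed by $S\cap\bigcup_k\cN_k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
 \|\bB(\bH-\bI)\|_\F\le\frac{C\sqrt s}{m\sqrt{\delta\lambda}}\big(\sqrt{Ks}\,b+\|\bXi_\cN\|_\F\big).
\end{equation}
The index set of $\bXi_\cN$ has at most $Ks$ elements and does not depend on $\bA$. Hence $\EE\|\bXi_\cN\|_\F^2\le\rho K^2s$. Now condition on $\bA_{TT}$ satisfying the conclusion of Lemma~\ref{l:pilot}, and let $x\le(\varepsilon+1)\log n$. Lemma~\ref{l:conc} gives $\|\bXi_\cN\|_\F\le C\sqrt{\rho(K^2s+x)}$ with probability at least $1-e^{-x}$. Since $s$ is an integer, $\sqrt s\le s$, and the right side of \eqref{eq:bias} is then at most
\[
 \frac{Cs}{\delta m}\sqrt{\frac{\rho(K^2+x)}\lambda}.
\]
For $x=(\varepsilon+1)\log n$, this is at most $C\eta\rho\sigma$ by \eqref{eq:snr}. So $\|\bH-\bI\|\le C\eta\le1$ with high probability, which proves (iii).

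Let $\cE_0$ be the event on which \eqref{eq:split}, the conclusions of Lemmas~\ref{l:pilot} and~\ref{l:embed}, the count of good nodes, and (iii) all hold. Each of these statements depends only on $T$, $\bA_{TT}$ and $\bA_{ST}$, so $\cE_0\in\cF$. Its probability is at least $1-Cn^{-\varepsilon-1}\ge1-n^{-\varepsilon}/2$. Inequality \eqref{eq:bias} holds on $\cE_0$, and the two bounds on $\|\bXi_\cN\|_\F$ give \eqref{eq:beta}. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{s:lower}

\subsection{An information inequality for lists}

The minimum over permutations lets an estimator offer $K!$ guesses. The following form of Efroimovich's inequality accounts for this. For a density $f$, write $J(f)=4\int\|\nabla\sqrt f\|^2$.

\begin{lemma}\label{l:list}
Let $X$ have a compactly supported density $\mu$ on a $d$-dimensional Euclidean space, with $\sqrt\mu$ Lipschitz. Given $X=x$, let the observation take finitely many values, with probabilities that are positive and smooth near the support of $\mu$. Let $\mathsf I(x)$ be the Fisher information matrix. Then any estimators $c_1,\dots,c_M$ satisfy
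\[
 \EE\min_j\|X-c_j\|^2\ge\frac{M^{-2/d}\,d^2}{\EE\tr\mathsf I(X)+J(\mu)}.
\]
\end{lemma}

\begin{proof}
Let $f$ be the posterior density, $h(f)$ its differential entropy, and $D=\int f(x)\min_j\|x-c_j\|^2dx$. Let $\phi$ be the uniform mixture of the normal densities with means $c_j$ and covariance $(D/d)\bI$. Then
\[
 h(f)\le-\int f\log\phi\le\log M+\frac d2\log\frac{2\pi eD}d .
\]
With (T5), this gives $D\ge M^{-2/d}d^2/J(f)$. The posterior score is the sum of the prior score and the likelihood score, and the latter is centered given $X$. So $\EE J(f)=J(\mu)+\EE\tr\mathsf I(X)$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Constructing the family of models}

Let $\cX=\{\bX\in\RR^{K\times K}\mid\bX=\bX^\T,\ \bX\ones=0\}$, with the Frobenius inner product. Its dimension is $d=K(K-1)/2$. We use only $\bX\in\cX$ with $\|\bX\|_{\max}\le t/K$. For these, $\|\bX\|\le\|\bX\|_\F\le t$ and $\|\bX^j\|_{\max}\le t^j/K$.

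For $|a|\le1$ put $f_a(\bX)=(\bI+\bX)^a$. Since $|\binom aj|\le|a|$ for $j\ge1$, the binomial series gives
\begin{equation}\label{eq:fa}
 \|f_a(\bX)-\bI\|_{\max}\le\frac1{7K},\qquad\|Df_a(\bX)[\bE]\|_\F\le\frac{|a|}{(1-t)^2}\|\bE\|_\F .
\end{equation}
Let $\bJ=\ones\ones^\T$ and
\[
 N=\lceil4(1+t)^2(\lambda-m)\rceil,\qquad w=N/4,\qquad g=\frac{m+w}{m+2w}\in(1/2,1].
\]
Define
\[
 \bB(\bX)=\rho_*\big[(1-t)\bJ-\tfrac12(\bI+\bX)\big],\qquad\bPsi(\bX)=\tfrac12\big[\bJ/K+f_{-g}(\bX)\big].
\]
For each $k$, group $k$ consists of $m$ pure nodes of community $k$ and $N$ mixed nodes whose membership vector is the $k$-th row of $\bPsi(\bX)$. The groups use at most $6K\lambda\le n$ nodes. All other nodes have membership $\ones/K$. The mixed nodes move with $\bX$ so as to hide the change in $\bB$ as much as possible.

\subsection{Checking the conditions}

The entries of $\bB(\bX)$ lie in $[\rho_*/4,\rho_*]$. Its eigenvalue on $\ones$ is $\rho_*(K(1-t)-1/2)\ge\rho_*$. Its eigenvalues on $\ones^\perp$ have modulus at least $\rho_*(1-t)/2\ge\rho/8$. This gives Condition~\ref{c:B}.

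The rows of $\bPsi$ sum to one. By \eqref{eq:fa}, its entries are positive and at most $11/14<4/5$. So the memberships are valid and every $\cN_k$ is empty. The eigenvalues of $\bPsi$ are at least $1/(2+2t)$, so $\bTh^\T\bTh\succeq m\bI+N\bPsi^2\succeq\lambda\bI$. Hence every model of the family lies in $\cM$.

\subsection{Bounding the Fisher information}

An edge at a node with membership $\ones/K$ has probability $\rho_*(1-t-\frac1{2K})$, which does not depend on $\bX$. For nodes in groups $k$ and $l$, the probability is $\rho_*(1-t)$ minus $\rho_*/2$ times the $(k,l)$ entry of
\[
 f_1(\bX),\qquad\tfrac12\big[\bJ/K+f_{1-g}(\bX)\big],\qquad\tfrac14\big[3\bJ/K+f_{1-2g}(\bX)\big],
\]
according as the pair has zero, one or two mixed nodes. All edge variances are at least $v/4$. For $k\ne l$, \eqref{eq:fa} shows that they are at least $v(1-t-\frac1{2K})$.

The sum of $\|\nabla\bP_{ij}\|^2$ over $i$ in group $k$ and $j$ in group $l$ is $\rho_*^2S_{kl}/4$, where
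\[
 S_{kl}=m^2\|\nabla(f_1)_{kl}\|^2+2mw\|\nabla(f_{1-g})_{kl}\|^2+w^2\|\nabla(f_{1-2g})_{kl}\|^2 .
\]
Put $\lambda'=m+w$ and
\[
 \Lambda=m^2+2mw(1-g)^2+w^2(1-2g)^2=\frac{m(m+w)^2}{m+2w}=\frac{m\lambda'^2}{2\lambda'-m}.
\]
Summing the square of the second bound in \eqref{eq:fa} over an orthonormal basis of $\cX$ gives $\sum_{k,l}S_{kl}\le d\Lambda(1-t)^{-4}$. The same bound gives $S_{kk}\le\Lambda(1-t)^{-4}$. Since $K\le4d/K$,
\[
 \tr\mathsf I(\bX)=\sum_{i\le j}\frac{\|\nabla\bP_{ij}\|^2}{\bP_{ij}(1-\bP_{ij})}
 \le\frac{\rho_*^2}{4v}\Big[\frac{\sum_{k\ne l}S_{kl}}{2(1-t-\frac1{2K})}+4\sum_kS_{kk}\Big]
 \le\frac{\rho_*^2d\Lambda}{8v}\big(1+C(t+1/K)\big).
\]
We have $\lambda\le\lambda'\le(1+t)^2\lambda+1$, so $\Lambda\le(\lambda'/\lambda)^2vK^2/\rate^2$. Using $2d=K^2(1-1/K)$, we conclude that
\begin{equation}\label{eq:fisher}
 \frac{4\tr\mathsf I(\bX)}{\rho_*^2d^2}\le\frac{1+C(t+1/K+1/\lambda)}{\rate^2}.
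\end{equation}

\subsection{The prior and the conclusion}

Let $\bY$ be symmetric with zero diagonal. Let its entries above the diagonal be independent, with density $h^{-1}\cos^2(\pi y/(2h))$ on $[-h,h]$, where $h=t/(4K)$. This density has Fisher information $\pi^2/h^2$. Put
\[
 \bX=(\bI-\bJ/K)\bY(\bI-\bJ/K)\in\cX .
\]
Then $\|\bX\|_{\max}\le4h=t/K$. The map $\bY\mapsto\bX$ is a linear bijection, with inverse $\bY_{kl}=-\frac12(\ev_k-\ev_l)^\T\bX(\ev_k-\ev_l)$. For $k\ne l$, this linear functional on $\cX$ has norm one. The scores of the $\bY_{kl}$ are independent and centered, so the density $\mu$ of $\bX$ has $J(\mu)=d\pi^2/h^2$. Therefore
\begin{equation}\label{eq:prior}
 \frac{4J(\mu)}{\rho_*^2d^2}\le\frac C{t^2\rho^2}.
\end{equation}

Given an estimator $\hB$, project each $\bPi^\T\hB\bPi$ orthogonally onto the affine space $\bB(\cX)$, and write the projection as $\bB(c_{\bPi})$. Then $\ell(\hB,\bB(\bX))\ge\frac{\rho_*}2\min_{\bPi}\|\bX-c_{\bPi}\|_\F$. Apply Lemma~\ref{l:list} with $M=K!$, conditionally on any randomization of $\hB$. Since $(K!)^{2/d}\le K^{4/(K-1)}$, inequalities \eqref{eq:fisher} and \eqref{eq:prior} bound the Bayes risk below by the right side of \eqref{eq:lower}.

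For the last claim take $t=\min\{1/8,\rate/\rho\}$. The Bayes risk of every estimator is then at least $c_1t^2\rho^2$, for an absolute $c_1>0$. Any two matrices of the family are within distance $t\rho$. Replacing $\hB$ by an $\ell$-nearest member of the family gives an estimator with loss at most $\min\{2\ell(\hB,\bB),t\rho\}$. Hence, for every $y>0$,
\[
 c_1t^2\rho^2\le4y^2+t^2\rho^2\,\PP\big(\ell(\hB,\bB)\ge y\big).
\]
It remains to take $y=t\rho\sqrt{c_1/8}$. \qed

\section{Proof of Theorem~\ref{th:near}}\label{s:near}

Put
\[
 p=\frac s{20m},\qquad q=\lceil\log_2(2+s^2/m)\rceil,\qquad\tau=\sqrt{\frac q{4e\rho\lambda}},\qquad a=\frac{p\tau}{4q^2}.
\]
Since $q\le\log_2n\le e\rho\lambda$, we have $\tau\le1/2$ and $a\le1/4$.

\subsection{Matching moments}

Let $y_j=\tau(1-\cos(j\pi/q))/2$ for $0\le j\le q$, so that $y_0=0$. By Lagrange interpolation, every polynomial $f$ of degree at most $q$ satisfies
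\[
 f(-a)=\sum_jc_jf(y_j),\qquad c_j=\prod_{i\ne j}\frac{-a-y_i}{y_j-y_i}.
\]
Here $c_0\ge1$, $\sum_jc_j=1$, and $c_j$ has sign $(-1)^j$. Take $f(y)=\mathsf T_q(1-2y/\tau)$, where $\mathsf T_q$ is the Chebyshev polynomial. Since $f(y_j)=(-1)^j$,
\[
 \sum_j|c_j|=\mathsf T_q(1+2a/\tau)\le\cosh(2q\sqrt{a/\tau})=\cosh\sqrt p\le1+p .
\]
Consider the measure with masses $c_j$ at $y_j$ for even $j$, and the measure with mass $1$ at $-a$ and masses $|c_j|$ at $y_j$ for odd $j$. They have the same total mass, which is at most $1+p$. Normalize them to probability measures $\nu_0$ and $\nu_1$. These have equal moments up to order $q$. Also $\nu_0(\{0\})\ge1-p$ and $\nu_1(\{-a\})\ge1-p$, and all remaining mass lies in $(0,\tau]$. The difference $\Delta_j$ of their $j$-th moments satisfies $|\Delta_j|\le a^j+p\tau^j\le2p\tau^j$.

\subsection{Constructing hypotheses}

Let $a_0=0$ and $a_1=a$. For $h\in\{0,1\}$ put
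\[
 \bB_h=\frac\rho4\begin{pmatrix}2&2&3+2a_h\\2&2&1\\3+2a_h&1&2\end{pmatrix}\oplus\frac\rho2\,\bI_{K-3}.
\]
For $h=0$, the displayed integer matrix has characteristic polynomial $x^3-6x^2-2x+8$, with one root in each of $(-2,-1)$, $(1,2)$ and $(2,7)$. Also $\|\bB_1-\bB_0\|\le\rho/8$. So both matrices satisfy Condition~\ref{c:B}. Comparing their largest entries gives $\ell(\bB_0,\bB_1)\ge\rho a/2$.

Under hypothesis $h$, a node at \emph{position} $y\in[-a_h,1]$ has membership
\[
 \frac{1-y}{1+a_h}\ev_1+\frac{y+a_h}{1+a_h}\ev_2 .
\]
Under either hypothesis, two such nodes are joined with probability $\rho/2$. Such a node is joined to a pure node of community $3$ with probability $\rho(3-2y)/4$, and never to a pure node of communities $4,\dots,K$.

Take $\lambda$ pure nodes in each of the communities $3,\dots,K$, and $10\lambda$ nodes at position $1/2$. Take $2m$ \emph{movable} nodes with positions drawn independently from $\nu_h$. Put all other nodes at position $1$. There are at least $10\lambda$ of them, because $(K+20)\lambda\le8K\lambda\le n$.

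If $\tv$ is the membership at position $1/2$, the leading $2\times2$ block of $\tv\tv^\T+\ev_2\ev_2^\T$ has determinant at least $4/25$ and trace at most $38/25$. Its least eigenvalue thus exceeds $1/10$, and $\lambda_K(\bTh^\T\bTh)\ge\lambda$. Only movable nodes can be nearly pure. By Markov's inequality, with probability at least $9/10$ all but at most $s$ of them are pure nodes of community $1$. In that case the model lies in $\cM$.

\subsection{Bounding KL-divergence}

The two laws of $\bA$ differ only in the edges between the movable nodes and community $3$. These edges form $2m$ independent vectors of length $\lambda$, independent of all other edges. Let $L_y$ be the likelihood ratio of one such vector at position $y$ with respect to position $0$, and let $\EE_0$ denote expectation at position $0$. Then
\[
 \EE_0L_yL_{y'}=(1+\gamma yy')^\lambda,\qquad\gamma=\frac{(\rho/2)^2}{(3\rho/4)(1-3\rho/4)}\le2\rho .
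\]
Put $\bar L_h=\int L_y\,\nu_h(dy)$, and note that $\bar L_0\ge1-p\ge1/2$. The $\chi^2$-divergence for one vector is at most
\[
 2\EE_0(\bar L_1-\bar L_0)^2=2\sum_{j>q}\binom\lambda j\gamma^j\Delta_j^2\le8p^2\sum_{j>q}\frac{(q/(2e))^j}{j!}\le8p^22^{-q}.
\]
So the KL-divergence between the two laws of $\bA$ is at most $16mp^22^{-q}\le1/25$. By Pinsker's inequality, their total variation distance is below $0.15$. Hence, for any estimator, the event $\ell(\hB,\bB_h)\ge\rho a/4$ has probability at least $0.42$ under one of the two hypotheses $h$. Discarding configurations outside $\cM$ costs at most $0.1$. Finally, $\rho a$ is an absolute constant times $\sqrt{\rho/\lambda}\,(s/m)q^{-3/2}$. \qed

\section{Tools}\label{s:tools}

\subsection{Results from previous studies}

\begin{itemize}
\item[(T1)] \cite[Theorem 5.2]{LR}. If $\max_{ij}\bP_{ij}\le\rho$ and $n\rho\ge\log n$, then for each $D>0$ we have $\|\bW\|\le C(D)\sqrt{n\rho}$ with probability at least $1-n^{-D}$. Self-loops change the norm by at most one.

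\item[(T2)] Matrix Chernoff inequality \cite{Tropp}. Let $\bX_i$ be independent positive semidefinite $K\times K$ matrices of norm at most one, and let $\mu=\lambda_K(\sum_i\EE\bX_i)$. For $y\in[0,1]$,
\[
 \PP\Big(\lambda_K\Big(\sum_i\bX_i\Big)\le(1-y)\mu\Big)\le Ke^{-y^2\mu/2}.
\]

\item[(T3)] Talagrand's inequality \cite[Theorem 1.1]{KR}. Let $X_i$ be independent and $Z=\sup_f\sum_if_i(X_i)$ over a countable class. Suppose that $\EE f_i(X_i)=0$, $|f_i|\le b$ and $\sum_i\Var f_i(X_i)\le V$ for all $f$. Then $Z\le2\EE Z+C\sqrt{Vx}+Cbx$ with probability at least $1-e^{-x}$, for an absolute $C$.

\item[(T4)] Davis--Kahan inequality. Let $\bA,\bA'$ be symmetric, and let $\bA\hU=\hU\hL$ with $\sigma_{\min}(\hL)\ge a$. Let $\bQ$ be the spectral projector of $\bA'$ for $[-b,b]$, where $b<a$. Then $\|\bQ\hU\|\le\|(\bA-\bA')\hU\|/(a-b)$. This follows by taking norms in $\bQ\hU\hL=\bA'\bQ\hU+\bQ(\bA-\bA')\hU$.

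\item[(T5)] Stam's inequality, the Euclidean form of the Gaussian logarithmic Sobolev inequality; see \cite{Carlen}. A compactly supported density $f$ on $\RR^d$ with Lipschitz $\sqrt f$ satisfies $e^{2h(f)/d}J(f)\ge2\pi ed$.
\end{itemize}

\subsection{Concentration of bilinear forms}

\begin{lemma}\label{l:conc}
For every fixed $n\times n$ matrix $\bN$,
\begin{equation}\label{eq:var}
 \Var\langle\bW,\bN\rangle\le v\big(\|\bN\|_\F^2+\langle\bN,\bN^\T\rangle\big)\le2v\|\bN\|_\F^2 .
\end{equation}
For fixed matrices $\bX,\bY$ with $n$ rows, $\EE\|\bX^\T\bW\bY\|_\F^2\le2v\|\bX\|_\F^2\|\bY\|_\F^2$. Moreover, with probability at least $1-e^{-x}$,
\[
 \|\bX^\T\bW\bY\|_\F\le C\big(\sqrt\rho\,\|\bX\|_\F\|\bY\|_\F+\sqrt{\rho x}\,\|\bX\|\|\bY\|+x\|\bX\|_{2,\infty}\|\bY\|_{2,\infty}\big).
\]
The same bounds apply to blocks of $\bW$, by padding with zeros.
\end{lemma}

\begin{proof}
By independence, the variance in \eqref{eq:var} is at most
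\[
 v\sum_{i<j}(\bN_{ij}+\bN_{ji})^2+v\sum_i\bN_{ii}^2\le\frac v2\|\bN+\bN^\T\|_\F^2 ,
\]
which proves \eqref{eq:var}. Applying it to each entry of $\bX^\T\bW\bY$ gives the second claim. For the third, write $\|\bX^\T\bW\bY\|_\F=\sup_{\|\bF\|_\F\le1}\langle\bW,\bX\bF\bY^\T\rangle$. The matrix $\bX\bF\bY^\T$ has Frobenius norm at most $\|\bX\|\|\bY\|$, and its entries are at most $\|\bX\|_{2,\infty}\|\bY\|_{2,\infty}$ in modulus. Now apply (T3) over a countable dense set of matrices $\bF$, and use $v\le\rho$.
\end{proof}

\end{document}
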